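# Indirect Rate Distortion Functions with Side Information: Worst-Case Rate Loss Near Multivariate Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian random variables with square-error fidelity, the indirect rate distortion function does not depend on whether the encoder sees the decoder's side information. We determine how far this equality can fail for a law that has the same covariance and lies within relative entropy $\varepsilon$ of the Gaussian law. We assume a nonsingular covariance, a source and an observation of equal dimension with invertible conditional cross-covariance, and a distortion strictly between its extreme values. For a fixed covariance, the worst-case rate loss has order $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, whereas in the direct problem it is at most $\varepsilon$. The lower bound holds even if all three pairs of variables are exactly Gaussian, and the leading constants of the two bounds agree in the high-resolution limit. For $n$ copies of the covariance and relative entropy $n\alpha$, with $\alpha$ below an explicit threshold, we find the worst-case loss to within $O(\log n)$. The limiting loss per copy has order $\sqrt\alpha$ as $\alpha\to0$.

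## I. INTRODUCTION

In indirect source coding, which goes back to Dobrushin and Tsybakov [2], the encoder sees only a noisy observation of the source. Wyner and Ziv [3] and Wyner [4] treated side information at the decoder. For scalar Gaussian random variables (RVs), the two features were combined in [5], [6], and Tian and Chen [7] studied the vector problem. Stylianou, Gkagkos and Charalambous [1] showed that, for multivariate Gaussian RVs, one test channel realization achieves the rate distortion function (RDF) both with and without side information at the encoder. They also gave its water-filling solution.

Less is known away from the Gaussian law. Rebollo-Monedero and Girod [8] preserved the equality for an additive model with Gaussian innovation. For the direct problem, Zamir [9] bounded the loss by half a bit per sample, and the bound of Binia, Zakai and Ziv [10] limits it to the relative entropy from the Gaussian law. For the indirect problem, entropy-power bounds are given in [11], [12]. They require either additive Gaussian observation noise or the entropy of a conditional mean. Relative entropy does not control the latter, since an arbitrarily small perturbation can make the conditional mean discrete.

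We prove matching upper and lower bounds on the indirect rate loss in terms of relative entropy. To our knowledge they are the first such bounds. They show that the linear bound of the direct problem does not extend to the setting of [1], whatever constant is allowed.

### A. Problem Statement and Discussion

Let $P$ be the law of the source $X\in\mathbb R^d$, the observation $S\in\mathbb R^d$ and the side information $Y\in\mathbb R^{n_y}$, $n_y\ge1$. As in [1], a switch decides whether the encoder sees $Y$.

*Switch open.* The RDF is
$$R_o^P=\inf I(S;Z|Y),$$
over $Z$ with $P_{Z|X,S,Y}=P_{Z|S}$ and functions $\hat X$ of $(Y,Z)$ with $\mathbf E\|X-\hat X\|^2\le\Delta$.

*Switch closed.* The RDF is
$$R_c^P=\inf I(S;\hat X|Y),$$
over $\hat X$ with $P_{\hat X|X,S,Y}=P_{\hat X|S,Y}$ and $\mathbf E\|X-\hat X\|^2\le\Delta$.

Fix a Gaussian law $G=G(0,Q)$. Let $\mathcal P(\varepsilon)$ be the set of zero-mean laws with covariance $Q$ and $D(P\|G)\le\varepsilon$. The worst-case rate loss is
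$$L(\varepsilon)\triangleq\sup_{P\in\mathcal P(\varepsilon)}\big(R_o^P-R_c^P\big).$$
We write $L_n(\varepsilon)$ for the same quantity with covariance $I_n\otimes Q$ and distortion $n\Delta$. The $n$ copies then form one source letter, and need not be independent under $P$.

### B. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Symbols such as $Q_{X|Y}$ and $Q_{X,S|Y}$ denote Schur complements of $Q$. Throughout we assume

**(A)** $Q\succ0$, $Q_{X,S|Y}$ is invertible, and $\Delta^-\triangleq\operatorname{tr}Q_{X|S,Y}<\Delta<\operatorname{tr}Q_{X|Y}$.

Define
$$T=Q_{X,S|Y}Q_{S|Y}^{-1}(S-Q_{S,Y}Q_Y^{-1}Y),\qquad V=X-Q_{X,Y}Q_Y^{-1}Y-T.$$
The map $(X,S,Y)\mapsto(T,V,Y)$ is a linear bijection. The RVs $T,V,Y$ are uncorrelated under $P$ and independent under $G$. We have $Q_V=Q_{X|S,Y}\succ0$, and $Q_T$ has positive eigenvalues $\gamma_i$. For a reproduction $\hat X$, put $U=\hat X-Q_{X,Y}Q_Y^{-1}Y$, so that $X-\hat X=T+V-U$.

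In these terms, the water-filling solution of [1] is
$$R_G=R_G(\Delta)=\tfrac12\sum_i\log^+(\gamma_i/\xi),\qquad \sum_i\min(\gamma_i,\xi)=\Delta-\Delta^-.$$
This is the classical RDF of the Gaussian RV $T$ at distortion $\Delta-\Delta^-$. It is convex in $\Delta$ with slope $-1/(2\xi)$, and is achieved by
$$U=BT+W,\qquad B=(I-\xi Q_T^{-1})_+,\qquad W\sim G(0,\xi B)\text{ independent}.\tag{1}$$
Here $(\cdot)_+$ sets negative eigenvalues to zero. Put
$$J\triangleq\xi^{-1}Q_V^{1/2}BQ_V^{1/2}\neq0.$$
We abbreviate by DV the Donsker–Varadhan inequality $\mathbf E_\mu u\le D(\mu\|\nu)+\log\mathbf E_\nu e^u$.

### C. Main Contribution and Organisation

**Theorem 1** (Fixed covariance). *Suppose (A) holds.*

*(a) For every $\eta>0$ there is a constant $C(d,\eta)$ such that*
$$\|J\|\le\liminf_{\varepsilon\to0}\frac{L(\varepsilon)}{\varepsilon\log\frac1\varepsilon}\le\limsup_{\varepsilon\to0}\frac{L(\varepsilon)}{\varepsilon\log\frac1\varepsilon}\le\Big(1+\eta+\frac{C(d,\eta)\,\xi}{\min_i\gamma_i}\Big)\frac{\|Q_V\|}{\xi}.$$

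*(b) The lower bound holds even for laws with smooth positive densities under which $(X,S)$, $(X,Y)$ and $(S,Y)$ are each jointly Gaussian.*

*(c) As $\Delta\downarrow\Delta^-$, both limits in (a) are $(1+o(1))\,d\,\|Q_{X|S,Y}\|/(\Delta-\Delta^-)$.*

For the second result, let $(T,V)$ have its law under $G$, and define
$$R_\alpha\triangleq\min\big\{I(T;U):\ I(V;U|T)\le\alpha,\ \mathbf E\|T+V-U\|^2\le\Delta\big\}\tag{2}$$
over zero-mean jointly Gaussian $(T,V,U)$. Thus $R_0=R_G$. Let $U_0$ be the output of the water-filling test channel for the directly observed source $T+V$ at distortion $\Delta$. Put $\alpha_0=I(V;U_0|T)>0$.

**Theorem 2** (Growing dimension). *Suppose (A) holds.*

*(a) There is a constant $C(Q,\Delta)$ such that, for all $n\ge1$ and $0<\alpha\le\alpha_0$,*
$$n(R_G-R_\alpha)-2\log n-C(Q,\Delta)\le L_n(n\alpha)\le n(R_G-R_\alpha).$$

*(b) As $\alpha\to0$, $R_G-R_\alpha=(1+o(1))\sqrt{2\alpha\operatorname{tr}J}$.*

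In particular, $L_n(n^{-1/2})$ grows like $n^{1/4}$. The loss can therefore diverge while the total relative entropy tends to zero.

Section II proves the upper bound of Theorem 1 by bounding the RDFs from below. Section III constructs the sources and test channels that give its lower bound. Section IV proves Theorem 2.

## II. LOWER BOUND ON THE RDFs

We first reduce the problem to one about Gaussian mixtures, using the variational form of the RDF [13].

**Lemma 1.** *Let $P\in\mathcal P(\varepsilon)$ and $\phi=\mathbf E(V|S,Y)$. Let $g$ be the density of $G(0,\bar Q)$, where $\bar Q=Q_T+(\xi I-Q_T)_+$.*

*(a) $R_c^P\le R_o^P\le R_G$.*

*(b) $\mathbf E\|\phi\|^2\le2\|Q_V\|\varepsilon$.*

*(c) Let $\hat X$ be admissible with the switch closed, and let $q_y$ be the density of $P_{U|Y=y}*G(0,\xi I)$. Then*
$$I(S;\hat X|Y)\ge R_G-\frac{\mathbf E\|\phi\|^2}{2\xi}-\mathbf E\log\frac{q_Y}{g}(T+\phi).$$

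*Proof.* (a) The first inequality is data processing. For the second, take $Z=BQ_{X,S|Y}Q_{S|Y}^{-1}S+W$, which is equivalent to (1) given $Y$. The distortion depends only on $Q$. The rate is at most $h(U)-h(W)\le R_G$, with entropies taken on the range of $B$.

(b) DV with linear functions gives $\frac12\phi^{\mathsf T}Q_V^{-1}\phi\le D(P_{V|S,Y}\|G_V)$. Take expectations.

(c) Put $F=T+\phi$. Orthogonality gives $\mathbf E\|F-U\|^2\le\Delta-\Delta^-+\mathbf E\|\phi\|^2$. DV, applied to $P_{U|S,Y}$ and $P_{U|Y}$, gives
$$I(S;\hat X|Y)+\frac{\mathbf E\|F-U\|^2}{2\xi}\ge-\mathbf E\log\big((2\pi\xi)^{d/2}q_Y(F)\big).$$
Since $\phi$ and $T$ are uncorrelated,
$$-\mathbf E\log\big((2\pi\xi)^{d/2}g(F)\big)\ge R_G+\frac{\Delta-\Delta^-}{2\xi}.$$
Combining the three inequalities proves (c). ∎

The next proposition bounds what a mixture can gain from a small displacement of its argument. Interpolation between derivatives of Gaussian mixtures was used by Jiang and Zhang [14] to bound a regularized score distance by the squared Hellinger distance times a cubed logarithm; see [15] for refinements. Here we need a single logarithm, its constant, and a supremum over displacements. We obtain them by shrinking the domain as the order of the derivative increases.

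**Proposition 1.** *There is an absolute constant $c_0$, and for $0<\eta\le1/10$ a constant $C(d,\eta)$, with the following property. Let $\Sigma\succeq I$, $\tau^2=\|\Sigma^{-1}\|$, $\ell\ge\ell_0(\Sigma,\eta)$ and*
$$\lambda\ge\big(1+c_0\eta+C(d,\eta)\tau^2\big)\ell .$$
*Let $g$ be the density of $G(0,\Sigma)$, let $q$ be the density of $\nu*G(0,I)$ for any probability measure $\nu$, and put $f=q/g$. Then*
$$\int g f^\sharp\le1+e^{-\ell},\qquad f^\sharp(t)\triangleq\sup_x\Big(f(x)e^{-\lambda\|x-t\|^2/2}\Big)^\eta .$$

*Proof.* We use a large number $K=K(d,\eta)\ge1$. The constants $C,c>0$ depend on $(d,\eta)$ but not on $K$, and constants in $O(\eta)$ are absolute. All estimates hold for large $\ell$, uniformly in $\nu$. Put
$$b=6\tau\sqrt\ell,\quad \Omega^2=(1+5\eta)\ell+K^2b^2/\eta^2,\quad\rho=K/\Omega,\quad m=\lceil(1+4\eta)\ell\rceil .$$
Then $b\rho\le\eta$, $\rho\le1$ and $m\le\Omega^2$. We may assume $\lambda\ge\Omega^2$.

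Write $|t|_\Sigma^2=t^{\mathsf T}\Sigma^{-1}t$ and $E_j=\{t:|t|_\Sigma\le j\sqrt\ell\}$. On $E_6$, the function $\log g$ is $b$-Lipschitz.

The function $f$ is $e^{-t^{\mathsf T}(I-\Sigma^{-1})t/2}$ times the Laplace transform of a positive measure. It is entire, and for real $t,z$,
$$|f(t+iz)|\le e^{\|z\|^2/2}f(t),\qquad f(t)\le e^{\|z\|^2/2}\,\frac{f(t+z)+f(t-z)}2.\tag{3}$$

*Step 1: the set where $f$ is far from one.* Let $\Phi(r)=r-1-(r^\eta-1)/\eta$ and $\mathcal H=\int g\,\Phi(f)$. Then
$$\int gf^\eta=1-\eta\mathcal H,\qquad\Phi(r)\ge c\min(|r-1|,|r-1|^2).\tag{4}$$
Define the local average
$$\Lambda(t)=\rho^{-d}\int_{E_6}e^{-\|x-t\|/(2\rho)}\Phi(f(x))\,dx .$$
The triangle inequality and $b\rho\le\eta$ give
$$\Lambda(x)\le e^{\|x-t\|/(2\rho)}\Lambda(t),\qquad\int_{E_5}g\Lambda\le C\mathcal H.\tag{5}$$
Average the second inequality of (3) over $\|z\|\le\rho$. Then use the first inequality and Cauchy's estimate with radius $\rho$. For $t$ within distance $\rho$ of $E_5$, this gives
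$$f(t)+\rho\|\nabla f(t)\|\le C(1+\Lambda(t)).\tag{6}$$

Let $N_0=\{t\in E_5:|f(t)-1|>\eta\}$. If $t\in N_0$ and $\Lambda(t)\le1$, then (5) and (6) show that $|f-1|\ge\eta/2$ on a ball of radius $c\rho$ about $t$. Hence
$$\Lambda\ge c\quad\text{on }N_0.\tag{7}$$

*Step 2: a gradient bound away from that set.* Put $N=N_0\cup E_5^{\,c}$ and $\psi=(f-1)\sqrt g$. Suppose $1\le k\le m$ and $\operatorname{dist}(t,N)\ge k\rho$. On the complex ball of radius $r=\min(k\rho,\sqrt k)$ about $t$, we have $|f-1|\le3e^{k/2}$ by (3), and
$$|\sqrt g|\le\sqrt{g(t)}\,e^{br/2+\tau^2r^2/4}\le\sqrt{g(t)}\,e^{br}\le\sqrt{g(t)}\,e^{\eta k}.$$
Let $|\nabla^k\psi|$ be the Hilbert–Schmidt norm of the $k$th derivative. Orthogonality of monomials on the complex sphere bounds it, at $t$, by $k!\,r^{-k}\binom{k+d-1}{k}^{1/2}$ times the supremum of $|\psi|$ on the ball. By Stirling's formula,
$$|\nabla^k\psi(t)|\le Ck^de^{-(1/2-\eta)k}\max(\rho^{-1},\sqrt k)^k\sqrt{g(t)}.\tag{8}$$
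Also $|\psi|\le\sqrt g$ outside $N$.

For $0\le k\le m$, define
$$D_k=\{t:\operatorname{dist}(t,N)\ge(k+2)\rho\},\qquad x_k=\Omega^{-k}\|\nabla^k\psi\|_{L^2(D_k)}.$$
From $\Phi''(r)=(1-\eta)r^{\eta-2}$ and from (8), respectively,
$$x_0^2\le(2+O(\eta))\mathcal H,\qquad x_m^2=o(e^{-\ell}).\tag{9}$$

For $1\le k<m$, choose a smooth cutoff $0\le\chi\le1$ that equals one on $D_k$, vanishes outside $D_{k-1}$, and has $|\nabla^j\chi|\le C\rho^{-j}$ for $j=1,2$. Put $v=\chi\nabla^{k-1}\psi$. Plancherel's theorem gives $2\|\nabla v\|_2\le\Omega\|v\|_2+\Omega^{-1}\|\nabla^2v\|_2$. Therefore
$$2x_k\le x_{k-1}+x_{k+1}+e_k,\qquad e_k=\Omega^{-k-1}\|\nabla^2v\|_{L^2(D_{k-1}\setminus D_{k+1})}.\tag{10}$$

A point of $D_{k-1}\setminus D_{k+1}$ is within $(k+3)\rho$ of $N_0$ or of $E_5^{\,c}$. In the first case $\Lambda\ge ce^{-k/2}$ there, by (5) and (7). In the second case the point is outside $E_4$, since $\tau(m+2)\rho\le\sqrt\ell$. By (5), this layer has $g$-measure at most $Ce^{k/2}\mathcal H+e^{-3\ell}$.

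On the layer, the bounds on the derivatives of $\psi$ of orders $k-1$, $k$ and $k+1$ all apply. The ratio $\max(\rho^{-1},\sqrt{k+1})/\Omega$ is at most $\min(1,\sqrt{k+1}/K)$. Hence
$$e_k\le\frac CK\,k^{d+1}e^{-(1/4-\eta)k}\big(\sqrt{\mathcal H}+e^{-\ell}\big).$$
For large $K$, it follows that $\sum e_k\le\eta(\sqrt{\mathcal H}+e^{-\ell})$.

By (10), every increment $x_{k+1}-x_k$ is at least $x_1-x_0-\sum_je_j$. Summing the increments gives $x_1\le x_0+x_m+\sum_je_j$. Now $\sqrt g\,\nabla f=\nabla\psi+\frac12\psi\,\Sigma^{-1}t$ and $b\le\eta\Omega$. With (9), we conclude that
$$\int_{D_1}g\|\nabla f\|^2\le\Omega^2\big[(2+O(\eta))\mathcal H+o(e^{-\ell})\big].\tag{11}$$

*Step 3: the supremum.* We have $f(x)\le(\det\Sigma)^{1/2}e^{|x|_\Sigma^2/2}$. Thus $f^\sharp(t)\le(\det\Sigma)^{\eta/2}e^{\eta|t|_\Sigma^2}$, and the region $t\notin E_4$ contributes at most $e^{-3\ell}$ to $\int gf^\sharp$. If $t\in E_4$ and $x\notin E_5$, then $\|x-t\|\ge\sqrt\ell$ and $|x|_\Sigma\le5\|x-t\|$. The corresponding term of the supremum is then at most $e^{-3\ell}$.

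It remains to bound, for $t\in E_4$ and $x\in E_5$,
$$\Gamma=f(x)^\eta e^{-\eta\lambda\|x-t\|^2/2}-f(t)^\eta .$$
Write $r=\|x-t\|/\rho$.

*Case (i): $x\in N_0$ or $\operatorname{dist}(t,N_0)<3\rho$.* By (5) and (7), $Ce^{r/2}\Lambda(t)\ge1$. Applying (6) on the segment from $t$ to $x$ gives $|f(x)-f(t)|\le Cre^{r/2}\Lambda(t)$. Therefore
$$\Gamma\le|f(x)-f(t)|^\eta e^{-\eta K^2r^2/2}\le Cr^\eta e^{r/2-\eta K^2r^2/2}\Lambda(t).$$
The coefficient of $\Lambda(t)$ tends to zero uniformly in $r$ as $K\to\infty$. By (5), this case contributes at most $\eta^2\mathcal H$ to $\int g(f^\sharp-f^\eta)$ for large $K$.

*Case (ii): otherwise.* Now $t\in D_1$, and $f(t),f(x)\in[1-\eta,1+\eta]$. So $\Gamma>0$ forces $r\le1$. On the ball of radius $\rho$ about $t$, (3) and Cauchy's estimate give $\|\nabla^2\log f\|\le C\rho^{-2}\le\eta\lambda$ for large $K$. Hence
$$\log\frac{f(x)}{f(t)}-\frac\lambda2\|x-t\|^2\le\frac{\|\nabla\log f(t)\|^2}{2(1-\eta)\lambda},$$
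and so $\Gamma\le\eta(1+O(\eta))\|\nabla f(t)\|^2/(2\lambda)$.

Adding the contributions and using (4) and (11),
$$\int gf^\sharp\le1-\eta\mathcal H\Big[1-\eta-(1+O(\eta))\frac{\Omega^2}{\lambda}\Big]+o(e^{-\ell}).$$
For suitable $c_0$ and $C(d,\eta)$, the bracket is nonnegative. ∎

*Proof of the upper bound in Theorem 1(a).* We rescale by $\sqrt\xi$ and apply Proposition 1 with $\Sigma=\bar Q/\xi$, $\ell=\log(1/\varepsilon)$ and the smallest allowed $\lambda$. Note that $\tau^2\le\xi/\min_i\gamma_i$.

Let $W'\sim G(0,\bar Q-Q_T)$ be independent of all other RVs. The function $\log(q_y/g)$ is convex in the directions in which $W'$ varies. By Jensen's inequality and the definition of $f^\sharp$,
$$\mathbf E\log\frac{q_Y}g(T+\phi)\le\frac1\eta\mathbf E\log f_Y^\sharp\Big(\frac{T+W'}{\sqrt\xi}\Big)+\frac{\lambda\,\mathbf E\|\phi\|^2}{2\xi}.$$
We now apply DV for each $y$, as in the dual form of transport inequalities [16]. By data processing, $\mathbf E\,D(P_{T+W'|Y}\|G(0,\bar Q))\le\varepsilon$. The first term is therefore at most $(\varepsilon+e^{-\ell})/\eta$. Lemma 1 gives
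$$R_o^P-R_c^P\le R_G-R_c^P\le(\lambda+1)\frac{\|Q_V\|}\xi\,\varepsilon+\frac{2\varepsilon}\eta .$$
Divide by $\varepsilon\ell$, let $\varepsilon\to0$, and rename $\eta$. ∎

**Remark 1.** In the direct problem $X=S$ we have $\phi=0$. DV applied to $\log(q_y/g)$ itself then bounds the loss by $\varepsilon$, which is the conditional form of [10]. The logarithm arises only because the source is observed indirectly.

## III. WORST-CASE SOURCES AND TEST CHANNEL REALIZATIONS

Let $\Psi$ be the distribution function of the first coordinate $Y_1$ under $G$. For $M$ a power of two, let $\Theta_M$ be the fractional part of $M\Psi(Y_1)$. Whenever $(S,Y)$ has its Gaussian law, $\Theta_M$ is uniform on $[0,1]$ and independent of $T$. Our perturbations of $G$ depend on $(T,\Theta_M)$.

### A. Side Information Only at the Decoder

For large $M$, the observation $S$ says almost nothing about $\Theta_M$. The next lemma turns this into a converse.

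**Lemma 2.** *Let $T\sim G(0,Q_T)$, and let $\Theta$ be uniform on $[0,1]$ and independent of $T$. Let $\varphi(T,\Theta)\in\mathbb R^d$ be square integrable, with $\int_0^1\varphi(t,\theta)\,d\theta=0$ for almost every $t$. Suppose that*
$$\mathbf E\|\mathbf E(\varphi(T,\Theta)|Z,\Theta)\|^2\le\beta\tag{12}$$
*whenever $(T,Z)$ is independent of $\Theta$ and $I(T;Z)\le R_G+1$.*

*Along a sequence $M\to\infty$, let $P_M$ be zero-mean laws with covariance $Q$ and Gaussian $(S,Y)$, such that $\mathbf E(V|S,Y)-\varphi(T,\Theta_M)\to0$ in mean square. Then*
$$\liminf_M R_o^{P_M}\ge R_G-\beta/(2\xi).$$

*Proof.* It suffices to consider admissible $Z$ with $I(S;Z|Y)\le R_G+1$. All error terms below are uniform in $Z$. With $F(t,\theta)=t+\varphi(t,\theta)$, the distortion constraint implies
$$\Delta\ge\Delta^-+\operatorname{tr}Q_T-\mathbf E\|\mathbf E(F(T,\Theta_M)|Z,Y)\|^2-o(1).\tag{13}$$

Put $Y^\circ=(\lfloor M\Psi(Y_1)\rfloor,\;Y-\mathbf E(Y|Y_1))$. Then $Y^\circ$ and $\Theta_M$ are independent and together determine $Y$. The $\sigma$-algebras of $Y^\circ$ increase to that of $Y$.

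Given $(S,Y^\circ)$, draw a copy $Y'$ of $Y$, conditionally independent of $(Y,Z)$. Form $T'$ from $(S,Y')$ as $T$ is formed from $(S,Y)$, and put $Z'=(Z,Y')$. Then
$$T'\sim G(0,Q_T),\qquad I(T';Z')=I(S;Z|Y),\qquad\mathbf E\|T-T'\|^2\to0 .$$
The pair $(Z,Y)$ is a function of $(Z',\Theta_M)$, and
$$I(\Theta_M;T',Z')\le I(\Theta_M;S,Y^\circ)=I(S;Y)-I(S;Y^\circ)\to0 .$$
By Pinsker's inequality, replacing $\Theta_M$ in $(T',Z',\Theta_M)$ by an independent uniform RV $\Theta$ changes the law by $o(1)$ in total variation. We claim that
$$\mathbf E\|\mathbf E(F(T,\Theta_M)|Z,Y)\|^2\le\mathbf E\|\mathbf E(F(T',\Theta)|Z',\Theta)\|^2+o(1).\tag{14}$$
For bounded uniformly continuous $F$, this follows from the preceding facts, because each side is a supremum of $\mathbf E(2F^{\mathsf T}e-\|e\|^2)$ over estimators $e$ bounded by $\sup\|F\|$. The general case follows by approximation in $L^2$.

Since $\varphi$ has zero mean in $\theta$, the RVs $\mathbf E(T'|Z')$ and $\mathbf E(\varphi(T',\Theta)|Z',\Theta)$ are orthogonal. Thus (12)–(14) give
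$$\mathbf E\|T'-\mathbf E(T'|Z')\|^2\le\Delta-\Delta^-+\beta+o(1).$$
Hence $I(S;Z|Y)\ge R_G(\Delta+\beta+o(1))$. Convexity of $R_G(\cdot)$ completes the proof. ∎

### B. Side Information at Encoder and Decoder

An informed encoder can modulate the test channel (1) in phase with a ripple in the source. Gaussian smoothing allows squared frequencies of order $\log(1/\varepsilon)$, and the saving is proportional to the squared frequency.

*Proof of the lower bound in Theorem 1(a), and of (b) and (c).* Fix $\omega_0\ne0$ in the range of $B$ with $\xi\omega_0^{\mathsf T}B^\dagger\omega_0<1$, where $\dagger$ denotes the pseudoinverse. Put $\sigma=\omega_0^{\mathsf T}Q_V\omega_0$. The supremum of $\sigma$ over such vectors is $\|J\|$. For small $\delta>0$, put
$$\ell=\log(1/\delta^2),\qquad\omega=\sqrt\ell\,\omega_0,\qquad\vartheta=\omega^{\mathsf T}t+2\pi\theta .$$

*The source.* Let $p_G$ be the density of $G$, and $p_0(t,v)$ that of $(T,V)$ under $G$. Let $a(t,v)$ be smooth, compactly supported and odd in $v$. Define
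$$k(t,v,\theta)=\frac{\omega^{\mathsf T}(\nabla_t-\nabla_v)[\,p_0\,a\sin\vartheta\,]}{2\pi\|\omega\|^2p_0},\qquad w=\partial_\theta k .$$
For fixed $a$, we have $w=-a\sin\vartheta+O(\ell^{-1/2})$ uniformly. As $\delta\to0$, let $a$ tend to $\omega_0^{\mathsf T}v$ in $L^2(p_0)$, slowly enough that $w=-a\sin\vartheta+o(1)$ uniformly and $\delta\sup|w|\to0$.

For a smooth compactly supported cutoff $0\le\chi(y)\le1$, set
$$p_M(x,s,y)=p_G+\delta\,\frac{\partial}{\partial y_1}\left[\frac{p_G\,\chi(y)\,k(t,v,M\Psi(y_1))}{M\Psi'(y_1)}\right],\tag{15}$$
where the derivative is taken at fixed $(x,s)$. The bracket is smooth and compactly supported. The added term leaves all three pair marginals unchanged:

- The bracket integrates to zero in $x$, because $\int p_0a\,dv=0$.
- It integrates to zero in $s$, because $\nabla_t-\nabla_v$ differentiates along the sets on which $t+v$ is constant.
- Its $y_1$-derivative integrates to zero in $y$.

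Moreover, $p_M/p_G=1+\delta\chi(y)w(t,v,\Theta_M)+O(1/M)$ uniformly. For small $\delta$ and large $M$, (15) is therefore a smooth positive probability density. It is pairwise Gaussian and has covariance $Q$.

For fixed $\delta$, let $\chi\uparrow1$, with $M\to\infty$ fast enough. Then $\mathbf E(V|S,Y)-\varphi(T,\Theta_M)\to0$ in mean square, where $\varphi(t,\theta)=\delta\,\mathbf E_G[Vw(t,V,\theta)]$. This function has zero mean in $\theta$. As $\delta\to0$,
$$\lim_MD(P_M\|G)=(1+o(1))\frac{\delta^2\sigma}4,\qquad\mathbf E[\omega^{\mathsf T}\varphi\sin\vartheta]=-(1+o(1))\frac\mu2,\tag{16}$$
where $\mu\triangleq\delta\sigma\sqrt\ell$. Lemma 2 with $\beta=\mathbf E\|\varphi\|^2$ gives, for large $M$,
$$R_o^{P_M}\ge R_G-O(\delta^2).\tag{17}$$

*The test channel.* Fix a small $\kappa>0$. Let $(\xi',B')$ be the parameters of (1) at distortion $\Delta'=\Delta+(1-\kappa)\xi\mu^2$. For small $\delta$, the matrices $B'$ and $B$ have the same range. Put
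$$\zeta=B'^\dagger\omega,\qquad\mu'=\mu\exp(\xi'\zeta^{\mathsf T}B'\zeta/2).$$
The condition on $\omega_0$ ensures that $\mu'\to0$. Given $(T,\Theta_M)=(t,\theta)$, draw $U$ with density
$$1+\mu'\cos(\zeta^{\mathsf T}u+2\pi\theta)-\mu\cos\vartheta\tag{18}$$
relative to $G(B't,\xi'B')$. The Gaussian characteristic function shows that (18) integrates to one and that
$$\mathbf E(U|t,\theta)=B't-\mu\xi'\omega\sin\vartheta .$$

The average of (18) over $\theta$ is one, so $(T,U)$ has exactly the law (1) at distortion $\Delta'$. By (16), for small $\delta$ and large $M$,
$$\mathbf E\|T+V-U\|^2=\Delta'-2\mathbf E[V^{\mathsf T}U]=\Delta'-(1+o(1))\xi\mu^2\le\Delta .$$

To bound the rate, put $A=1+\mu'\cos(\zeta^{\mathsf T}u+2\pi\theta)$. Given $\theta$, use as reference output law the Gaussian marginal of $U$ multiplied by $A$ and normalized. The normalizing constant has mean one over $\theta$, so its logarithm has nonpositive mean. Let $\mathbf E_0$ denote expectation with $(T,U)$ Gaussian and $\theta$ independent and uniform. Then
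$$I(S;\hat X|Y)\le R_G(\Delta')+\mathbf E_0\Big[(A-\mu\cos\vartheta)\log\frac{A-\mu\cos\vartheta}A\Big].$$
The integrand is $-\mu\cos\vartheta+\mu^2\cos^2\vartheta/(2A)+O(\mu^3)$, whose mean is $(1+o(1))\mu^2/4$. Also $R_G(\Delta')=R_G-(1-\kappa+o(1))\mu^2/2$. Together with (17),
$$R_o^{P_M}-R_c^{P_M}\ge(1-2\kappa-o(1))\,\sigma\ell\cdot\frac{\delta^2\sigma}4 .$$

Choose $\delta$ by $\delta^2\sigma/4=(1-\kappa)\varepsilon$. By (16), $P_M\in\mathcal P(\varepsilon)$ for small $\varepsilon$ and large $M$, and $\ell\sim\log(1/\varepsilon)$. Let $\varepsilon\to0$, then $\kappa\to0$ and $\sigma\to\|J\|$. This proves the lower bound and (b).

For $\Delta$ near $\Delta^-$, we have $\xi=(\Delta-\Delta^-)/d$, and $B\to I$ as $\xi\to0$. Since $\eta$ in (a) is arbitrary, (c) follows. ∎

## IV. CHARACTERIZATION OF THE LOSS IN GROWING DIMENSION

We use the strong functional representation lemma of Li and El Gamal [17] in the following form. If $(T,U)$ are Euclidean RVs with $I=I(T;U)<\infty$, there is a measurable map $u$ such that, for an independent uniform $\Theta$, the pair $(T,u(T,\Theta))$ has the law of $(T,U)$ and
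$$H(u(T,\Theta)|\Theta)\le I+\log(I+1)+C,\tag{19}$$
with $C$ an absolute constant.

**Lemma 3.** *The minimum in (2) is attained, and $R_\alpha+\alpha$ is nonincreasing on $[0,\alpha_0]$.*

*Proof.* The two informations in (2) are
$$\tfrac12\log\frac{\det Q_T}{\det Q_{T|U}}\qquad\text{and}\qquad\tfrac12\log\frac{\det Q_V}{\det Q_{V|T,U}}.$$
Both are convex and lower semicontinuous in the covariance of $(T,V,U)$, which the distortion constraint keeps bounded. Hence the minimum exists and is convex in $\alpha$.

For a minimizer $U$,
$$R_\alpha+\alpha\ge I(T,V;U)\ge I(T+V;U)\ge I(T+V;U_0).$$
At $\alpha=\alpha_0$, the RV $U_0$ is feasible and gives equality. Thus $\alpha_0$ minimizes the convex function $R_\alpha+\alpha$. ∎

*Proof of Theorem 2(a).* In this proof $S$ and $Y$ contain all $n$ copies.

*Upper bound.* Write $D(P\|G)=n\alpha_1+n\alpha_2$, where $n\alpha_2=D(P_{S,Y}\|G_{S,Y})$. Take any $\hat X$ admissible with the switch closed. Let $(\bar T,\bar V,\bar U)$ be zero-mean Gaussian, with covariance equal to the average of the second-moment matrices of $(T_i,V_i,U_i)$, $i=1,\dots,n$. This triple satisfies the distortion constraint in (2).

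The covariances of $P$ and $G$ agree, and Gaussian laws maximize conditional entropy. Hence
$$I(S;\hat X|Y)\ge h(T^n|Y)-h(T^n|U^n)\ge nI(\bar T;\bar U)-n\alpha_2 .$$
By the Markov condition on $\hat X$,
$$nh(\bar V)-n\alpha_1=h(V^n|S,Y,\hat X)\le h(V^n|T^n,U^n)\le nh(\bar V|\bar T,\bar U).$$
Thus $I(\bar V;\bar U|\bar T)\le\alpha_1$. Since $\alpha_1+\alpha_2\le\alpha\le\alpha_0$, Lemma 3 gives
$$R_c^P\ge n(R_{\alpha_1}-\alpha_2)\ge nR_\alpha .$$
Lemma 1(a) gives $R_o^P\le nR_G$.

*Lower bound.* Write a minimizer of (2) as $U=B_1T+W$ and $V=B_2W+V'$, with $T,W,V'$ independent and Gaussian. Matrices act on each copy separately. Apply (19) to $n$ independent copies of $(T,U)$, obtaining a map $u$.

Partition $\mathbb R^{nd}$ into $k$ cells that are equiprobable for $T^n$, and let $c(t)$ be the cell of $t$. From one uniform $\Theta$, generate independent uniform RVs $\Theta^{(1)},\dots,\Theta^{(n)}$ and an independent uniform label $j(c)\in\{1,\dots,n\}$ for each cell. Make them all functions of $\min(\Theta,1-\Theta)$. Define
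$$U^n=u\big(T^n,\Theta^{(j(c(T^n)))}\big),\qquad\varphi(T^n,\Theta)=B_2(U^n-B_1T^n).$$
Under $P_M$, let $(S,Y)$ be Gaussian, take $\Theta=\Theta_M$, and set $V^n=\varphi(T^n,\Theta_M)+V'^n$ with $V'^n$ independent of $(S,Y)$.

The triple $(T^n,V^n,U^n)$ has exactly the product Gaussian law. The map $Y\mapsto-Y$ sends $\Theta_M$ to $1-\Theta_M$, so $V^n$ is uncorrelated with $Y$. Hence $P_M$ has the required covariance. Also
$$D(P_M\|G)=nI(V;W)=nI(V;U|T)\le n\alpha .$$

The informed encoder can compute $U^n$, which meets the distortion constraint. The selected label is uniform and independent of $(T^n,\Theta^{(1)},\dots,\Theta^{(n)})$. Conditioning on it costs at most $\log n$. Since $R_\alpha\le R_G$, (19) gives
$$R_c^{P_M}\le H(U^n|\Theta_M)\le nR_\alpha+2\log n+C(Q,\Delta).\tag{20}$$

We next verify (12) for the $n$-copy source. Let $(T^n,Z)$ be independent of $\Theta$, with $I(T^n;Z)\le nR_G+1$. Let $\tilde T^n$ be a conditionally independent copy of $T^n$ given $Z$. The left side of (12) equals $\mathbf E[\varphi(T^n,\Theta)^{\mathsf T}\varphi(\tilde T^n,\Theta)]$.

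For fixed $t$ and fixed labels, $\varphi(t,\Theta)$ has mean zero and second moment at most $n\operatorname{tr}Q_V$. Points with different labels give independent values. Points in different cells share a label with probability $1/n$. The left side of (12) is therefore at most
$$n\operatorname{tr}Q_V\Big(\frac1n+\Pr\{c(T^n)=c(\tilde T^n)\}\Big).$$
By Fano's inequality, the probability is at most $(nR_G+2)/\log k$, which is below $1/n$ for large $k$. Lemma 2 with $\beta=2\operatorname{tr}Q_V$ gives
$$\liminf_MR_o^{P_M}\ge nR_G-\operatorname{tr}Q_V/\xi .$$
Subtracting (20) completes the proof. ∎

*Proof of Theorem 2(b).* Write a minimizer as $U=B_1T+W$, as above. As in Lemma 1(b), $I(V;W)\le\alpha$ implies $\mathbf E\|Q_V^{-1/2}\mathbf E(V|W)\|^2\le2\alpha$. By the Cauchy–Schwarz inequality,
$$\mathbf E\|T-U\|^2\le\Delta-\Delta^-+2\mathbf E[V^{\mathsf T}W]\le\Delta-\Delta^-+2\sqrt{2\alpha\operatorname{tr}(Q_VQ_W)} .$$
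Hence $R_G-R_\alpha\le\xi^{-1}\sqrt{2\alpha\operatorname{tr}(Q_VQ_W)}$.

As $\alpha\to0$, every limit point of the covariance of $(T,U)$ is optimal for the classical RDF of $T$. That optimizer is unique: it must satisfy $U=\mathbf E(T|U)$, and $\log\det$ is strictly concave in the error covariance. Thus $Q_W\to\xi B$, and
$$R_G-R_\alpha\le(1+o(1))\sqrt{2\alpha\operatorname{tr}J}.$$

For the reverse inequality, fix $0<\kappa<1$. Use (1) at distortion $\Delta'=\Delta+2(1-\kappa)\xi\sqrt{2\alpha\operatorname{tr}J}$, but give $V$ and $W$ the cross-covariance $sQ_VQ_W$. Then
$$\mathbf E[V^{\mathsf T}W]=s\operatorname{tr}(Q_VQ_W),\qquad I(V;W)=-\tfrac12\log\det\big(I-s^2Q_V^{1/2}Q_WQ_V^{1/2}\big).$$
Choose $s>0$ so that $I(V;W)=\alpha$. Then $\mathbf E[V^{\mathsf T}W]=(1+o(1))\xi\sqrt{2\alpha\operatorname{tr}J}$, so the distortion $\Delta'-2\mathbf E[V^{\mathsf T}W]$ is at most $\Delta$ for small $\alpha$. Therefore
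$$R_\alpha\le R_G(\Delta')=R_G-(1-\kappa+o(1))\sqrt{2\alpha\operatorname{tr}J}.$$
Let $\kappa\to0$. ∎

**Example 1.** For $d=1$, optimizing the scale of $U$ in (2) shows that $R_\alpha$ is the smallest $r\ge0$ with
$$\sqrt{Q_T(1-e^{-2r})}+e^{-r}\sqrt{Q_V(1-e^{-2\alpha})}\ge\sqrt{Q_T+Q_V-\Delta}.$$
Take $Q_T=Q_V=1$ and $\Delta=3/2$. Then $R_G\approx0.347$ and $\alpha_0=\frac12\log\frac76\approx0.077$. At $\alpha=0.01$ we obtain $R_\alpha\approx0.217$. In high dimension, a relative entropy of $0.01$ nat per copy thus permits a loss of about $0.129$ nat per copy, or 37% of the water-filling rate.

## V. CONCLUSION

Under (A), the equality of the two Gaussian indirect RDFs in [1] is stable in relative entropy, but less stable than in the direct problem. For a fixed covariance, the worst-case loss has order $\varepsilon\log(1/\varepsilon)$, even among pairwise Gaussian laws. In growing dimension, for $\alpha\le\alpha_0$, the limiting loss per copy is $R_G-R_\alpha$, with $R_\alpha$ given by the convex program (2).

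Two questions remain open. Theorem 1 identifies the leading constant only in the high-resolution limit, so its value at a fixed distortion is undetermined. Our extremal sources also oscillate rapidly in $y$, and a uniform smoothness constraint might give a smaller loss.
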